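\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,paralist,hyperref}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{First-Order Non-Convex Mean Field Problems on the Torus\\ at and beyond Critical Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first-order non-convex mean field problems on the torus in which every agent has a budget $\int|u|^q\,dt\le R$, without requiring the dynamics to grow more slowly than $|u|^q$. We assume that the Lagrangian, and the Lipschitz constants of the data in the state, are $O(|u|^q)$. If the dependence of the data on the population is $o(|u|^q)$, then $\eps$-equilibria in ordinary controls exist for every $\eps>0$, whatever the growth of the dynamics. If the dynamics is $O(|u|^q)$ and the data are uniformly Lipschitz in the population, then exact relaxed equilibria with bounded controls exist under a pointwise condition that holds for an open and dense set of Lagrangians. Counterexamples show that the three bounds in terms of $|u|^q$ imposed on the dynamics are sharp.
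\end{abstract}

\section{Introduction}

Residual neural networks of continuous depth are control systems whose weights play the role of controls \cite{EHL}. They are a natural source of problems that are not convex in the control. They also show that growth conditions matter. A ReLU neuron with weights $u=(u',u'')$, acting on Lipschitz features $\varphi(x)$ of the state, generates the vector field
\begin{equation}\label{relu}
x\mapsto u''\,\langle u',\varphi(x)\rangle^+ .
\end{equation}
This field and its Lipschitz constant are both quadratic in $u$, and so is the usual bound $\int|u|^2dt\le R$ on the weights. Such a bound therefore gives no equicontinuity of the trajectories.

We consider a continuum of agents on $\T^d$, each of whom solves
\begin{equation}\label{problem}
\inf_u\int_0^T L(\gamma(t),u(t),m(t))\,dt,\qquad
\dot\gamma=f(\gamma,u,m),\qquad \int_0^T|u(t)|^q\,dt\le R .
\end{equation}
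At an equilibrium, $m(t)$ must be the distribution of the agents at time $t$, as in \cite{HMC,LL}. In the Lagrangian approach an equilibrium is a measure on strategies; see \cite{CC,CM} for convex problems and \cite{Av} for relaxed controls. Lacker \cite[Theorem 3.6]{La} obtained relaxed equilibria for possibly degenerate diffusions whose drift has linear growth in the control and whose cost has superlinear power growth. Problem \eqref{problem} was studied by Mendico, Wang and Xu \cite{MWX}. Their Theorem 1 asserts that a relaxed Mean Field Control (MFC) equilibrium exists when
\[
|f(x,u,\nu)|\le C(1+|u|^p)\qquad\text{with } p<q
\]
and $f$ is Lipschitz in $(x,\nu)$ uniformly in $u$. Both requirements exclude \eqref{relu} when $q=2$.

The closest results that we know at the critical exponent concern games with singular controls \cite{FH,DH}. There the dynamics is linear in the unbounded part of the control, the effect of a jump does not depend on the way it is performed, and equilibria are found among discontinuous trajectories. Those works and \cite{La} include noise and unbounded states, which we do not treat. We know of no earlier existence result that covers $p>q$.

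This paper deals with all values of $p$. Under the assumptions of Section \ref{sec:ass}, we obtain the following picture.
\begin{itemize}
\item For $p\le q$ and data that are uniformly Lipschitz in the population, relaxed equilibria exist for an open dense set of Lagrangians. No impulses have to be added, and the equilibrium controls are bounded.
\item For $p>q$, relaxed equilibria may fail to exist for an open set of Lagrangians.
\item With no bound at all on the growth of $f$, approximate equilibria of every accuracy exist, provided that the part of the data that depends on the population is subcritical.
\end{itemize}
We also show that Theorem 1 of \cite{MWX} needs an additional hypothesis on $L$, and we supply one.

\subsection*{Relaxation method}

Fix $T,R,q>0$ and a closed set $U\subset\R^n$ containing $0$. The case of \cite{MWX} is $U=\R^n$. Put
\[
w(u):=1+|u|^q,\qquad S:=T+R .
\]
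Let $\PP_U^R$ be the set of measures $\mu=dt\,\mu_t(du)$ on $[0,T]\times U$, with $\mu_t\in\PP(U)$, whose \emph{energy} $\int|u|^qd\mu$ is at most $R$. Thus $\int w\,d\mu\le S$. The admissible controls are those for which the velocity is integrable:
\[
\A:=\Big\{\mu\in\PP_U^R\ \Big|\ \int\sup_{x,\nu}|f(x,u,\nu)|\,\mu(dt,du)<\infty\Big\}.
\]
If $|f|\le Cw$, then $\A=\PP_U^R$. An ordinary control $v$ is identified with $dt\,\delta_{v(t)}$. It is a \emph{step control} if it is constant on the intervals of a finite partition.

A \emph{flow} is a Borel map $m:[0,T]\to\PP(\T^d)$. Given a flow $m$, a point $x\in\T^d$ and $\mu\in\A$, let $\gamma^m_{x,\mu}$ be the solution of
\begin{equation}\label{state}
\dot\gamma(t)=\int_U f(\gamma(t),u,m(t))\,\mu_t(du),\qquad\gamma(0)=x,
\end{equation}
and set
\[
J^m(x,\mu):=\int L(\gamma^m_{x,\mu}(t),u,m(t))\,\mu(dt,du),\qquad
V^m(x):=\inf_{\mu\in\A}J^m(x,\mu).
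\]

Relaxation takes care of oscillations of the control, but two other losses of compactness remain. For $p\ge q$ trajectories can converge to jumps. For $p>q$ some displacements become free, so that the flow $m$ itself can oscillate arbitrarily fast.

We deal with the second loss by letting each agent run a nearly optimal strategy with an independent random phase in each short time interval. Against a flow that is constant on these intervals the cost barely changes, and the flow produced by the agents is again nearly constant on them. Two classical ideas enter here: subtracting the fast motion from the state, as in Goh's transformation \cite{Goh}, and the fact that closed subsemigroups of compact groups are groups, used for controllability in \cite{JS}. To exclude jumps when $p=q$, we slow trajectories down by a change of time. This device comes from the theory of single variational problems with slow growth \cite{Cl,CF,BM}. Here it has to accommodate nonlinear dynamics, the budget, and a flow whose only a priori regularity is a bound on its variation.

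\subsection{Assumptions}\label{sec:ass}

The data are $f:\T^d\times U\times\PP(\T^d)\to\R^d$ and $L:\T^d\times U\times\PP(\T^d)\to\R$. A condition on $F$ is required of both $F=f$ and $F=L$. The symbols $o$ and $O$ refer to $|u|\to\infty$, uniformly in the other variables. They impose nothing if $U$ is bounded. Let $C>0$ be a constant.

\begin{itemize}
\item[\bf(H1)] The maps $f$ and $L$ are continuous, and $|L(x,u,\nu)|\le Cw(u)$.
\item[\bf(H2)] $|F(x,u,\nu)-F(y,u,\nu)|\le Cw(u)\,|x-y|$.
\item[\bf(H3)] $|F(x,u,\nu)-F(x,u,\nu')|=o(|u|^q)$.
\end{itemize}
These three conditions follow from the hypotheses of \cite{MWX}, even after its growth condition (F1) on $f$ is deleted. By (H1), (H2) and Carath\'eodory's theorem, \eqref{state} has a unique solution.

At critical growth we use the following condition, in which $b\in[0,q)$ and $\beta(u):=\max\{1,|u|\}^b$. It implies (H3).
\begin{itemize}
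\item[\bf(C$_b$)] $|f(x,u,\nu)|\le Cw(u)$ and $|F(x,u,\nu)-F(x,u,\nu')|\le C\beta(u)\,d_1(\nu,\nu')$.
\end{itemize}
Let $\mathfrak L$ be the set of continuous Lagrangians that satisfy the inequalities required of $L$ in (H1), (H2) and (C$_0$), with the given constant $C$. It is a complete metric space for
\[
\|L-L'\|_w:=\sup_{x,u,\nu}\frac{|L(x,u,\nu)-L'(x,u,\nu)|}{w(u)}.
\]

\subsection{Main results}

\begin{definition}
Let $m_0\in\PP(\T^d)$ and $\eps\ge0$. An {\bf $\eps$-equilibrium} for $m_0$ is a pair formed by a flow $m$ and a measure $P\in\PP(\T^d\times\A)$ with first marginal $m_0$, such that
\begin{enumerate}[(i)]
\item for every $t$, $m(t)$ is the law of $\gamma^m_{x,\mu}(t)$ under $P$;
\item $J^m(x,\mu)\le V^m(x)+\eps$ for $P$-a.e.\ $(x,\mu)$.
\end{enumerate}
It is {\bf strict} if, under $P$, the control is ordinary and is a function of $x$. A $0$-equilibrium is called a {\bf relaxed MFC equilibrium}.
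\end{definition}

Condition (i) is exact even when $\eps>0$. Under the hypotheses of \cite{MWX}, the map $(x,\mu)\mapsto(\gamma^m_{x,\mu},\mu)$ identifies our relaxed MFC equilibria with those of \cite[Definition 1.2]{MWX}. Indeed, by Lemma \ref{stab} nearly optimal controls can be chosen piecewise constant in $x$, so the infimum of the total cost used there is $\int V^m\,dm_0$.

We begin with dynamics of arbitrary growth.

\begin{theorem}\label{thmA}
Assume (H1)--(H3), and let $m_0\in\PP(\T^d)$.
\begin{enumerate}[(1)]
\item For every $\eps>0$ there is an $\eps$-equilibrium that uses only finitely many controls, all of them step controls. If $m_0$ has no atoms, it can be chosen strict.
\item If moreover $f$ and the negative part $L^-$ are $o(|u|^q)$, there is a relaxed MFC equilibrium.
\end{enumerate}
\end{theorem}

The main point is (1). Point (2) is a corrected and more general form of \cite[Theorem 1]{MWX}, in the subcritical regime also studied in \cite{La}. The next theorem gives exact equilibria at the critical exponent, with no coercivity or sign condition on $L$.

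\begin{theorem}\label{thmB}
Assume (H1), (H2) and (C$_b$) for some $b\in[0,q)$. There is $K>0$, depending only on $C,T,R,d$, for which the following statements hold.
\begin{enumerate}[(1)]
\item Suppose that there are $M\ge(2R/T)^{1/q}$ and Borel maps $\vartheta,\lambda$ on $\{u\in U\mid|u|>M\}$, with $\vartheta(u)\in U$, $1\le\lambda(u)\le w(u)$ and $\lambda(u)|\vartheta(u)|^q\le|u|^q$, such that
\begin{equation}\label{slow}
\begin{split}
&L(x,u,\nu)-\lambda(u)L(x,\vartheta(u),\nu)\\
&\qquad>K\Big(\big|f(x,u,\nu)-\lambda(u)f(x,\vartheta(u),\nu)\big|+\lambda(u)\beta(u)\Big)
\end{split}
\end{equation}
for all $x,\nu$ and $|u|>M$. Then a relaxed MFC equilibrium exists for every $m_0$. In every such equilibrium, $P$-a.e.\ control is concentrated on $\{|u|\le M\}$.
\item The hypothesis of (1) holds if $U=\R^n$ and, with $\theta=2^{-1/q}$, uniformly in $(x,\nu)$,
\begin{equation}\label{well}
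f(x,u,\nu)-2f(x,\theta u,\nu)=O(\beta(u)),\qquad
\lim_{|u|\to\infty}\frac{L(x,u,\nu)-2L(x,\theta u,\nu)}{\beta(u)}=+\infty .
\end{equation}
\item If $b=0$ and $f$ is fixed, the hypothesis of (1) holds for all $L$ in an open dense subset of $\mathfrak L$.
\end{enumerate}
\end{theorem}

For example, \eqref{well} holds if $f=f_1(x,u)+O(\beta)$ and $L=L_1(x,u)-a|u|^r+O(\beta)$, where $f_1,L_1$ are positively $q$-homogeneous in $u$, $a>0$ and $b<r<q$. With $q=2$ this covers the field \eqref{relu} and the double-well cost $(|u|-1)^2$, with arbitrary Lipschitz functions of $(x,\nu)$ added to both.

The last theorem marks the limits of these results.

\begin{theorem}\label{thmC}
Let $U=\R$ and $m_0=\delta_0$. Each of the following occurs for suitable $d,T,R,C$.
\begin{enumerate}[(1)]
\item For $q=2$, there are data that satisfy all the hypotheses of \cite[Theorem 1]{MWX} and have no relaxed MFC equilibrium.
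\item For every $b\in[0,q)$, relaxed MFC equilibria may fail to exist under (H1), (H2) and (C$_b$), with $L\ge0$, if the infinite limit in \eqref{well} is weakened to a positive lower limit.
\item For every $p>q$ and $f=|u|^p$, there is a non-empty open set of $L\in\mathfrak L$ with no relaxed MFC equilibrium.
\item If $o$ is replaced by $O$ in (H3), for $f$ alone or for $L$ alone, there may be no $\eps$-equilibrium for small $\eps$.
\item For every $p>q$, if $w(u)$ is replaced by $1+|u|^p$ in (H2), for $f$ alone, there may be no $\eps$-equilibrium for small $\eps$.
\end{enumerate}
\end{theorem}

The gap in \cite{MWX} revealed by point (1) is in Lemma 2.4(2) of that paper, whose proof uses $L\ge0$.

\begin{remark}
If $L\ge c_0|u|^q-C$ with $c_0>0$, then Theorem \ref{thmA}, and existence under \eqref{well}, also hold with no budget, that is, among all controls of finite energy with integrable velocity. Indeed, comparison with $u=0$ shows that a control whose cost is within $1$ of the infimum has energy at most $R:=(2CT+1)/c_0$. For this $R$ and $\eps\le1$, the two problems have the same $\eps$-equilibria.
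\end{remark}

\noindent{\bf Structure of this paper.} Theorems \ref{thmA}, \ref{thmB} and \ref{thmC} are proved in Sections \ref{sec:A}, \ref{sec:B} and \ref{sec:C}, respectively. Appendix \ref{app:not} fixes notation, and Appendix \ref{app:meas} states the facts about relaxed controls that we use.

\section{Existence of approximate MFC equilibria}\label{sec:A}

In this section we assume (H1)--(H3). The letter $c$ denotes constants that depend only on the data $f,L,U,q,T,R$.

\subsection{Proof of the properties of the state equation}

For two flows, put $D(m,m'):=\int_0^Td_1(m(t),m'(t))\,dt$.

\begin{lemma}\label{stab}
There is a modulus $\omega$ such that, for all $\mu\in\A$, all $x,x'\in\T^d$ and all flows $m,m'$,
\[
\|\gamma^m_{x,\mu}-\gamma^{m'}_{x',\mu}\|_\infty+|J^m(x,\mu)-J^{m'}(x',\mu)|\le c|x-x'|+\omega(D(m,m')).
\]
The same bound holds for $|V^m(x)-V^{m'}(x')|$.
\end{lemma}

\begin{proof}
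Use (H3) for large $|u|$ and uniform continuity for bounded $|u|$. For every $\eta>0$ this gives a constant $C_\eta$ with
\begin{equation}\label{eta}
|F(x,u,\nu)-F(x,u,\nu')|\le\eta\,w(u)+C_\eta\,d_1(\nu,\nu').
\end{equation}
Hence the distance $\Delta(t)$ between the two trajectories satisfies
\[
\Delta(t)\le|x-x'|+\eta S+C_\eta D(m,m')+C\int_{[0,t]\times U}w(u)\Delta(s)\,\mu(ds,du).
\]
By Gronwall's inequality, $\Delta\le e^{CS}\big(|x-x'|+\eta S+C_\eta D(m,m')\big)$. The costs differ by at most $CS\|\Delta\|_\infty+\eta S+C_\eta D(m,m')$. We may thus take $\omega(r)=c\inf_{\eta>0}(\eta+C_\eta r)$. The bound for $V$ follows by taking infima over $\mu$.
\end{proof}

\begin{lemma}\label{cont}
Let $m$ be a flow.
\begin{enumerate}[(1)]
\item If $f=o(|u|^q)$, the trajectories have a modulus of continuity independent of $(x,\mu,m)$, and $(x,\mu)\mapsto\gamma^m_{x,\mu}$ is continuous on $\T^d\times\PP^R_U$. If also $L^-=o(|u|^q)$, then $J^m$ is lower semi-continuous. If $U$ is bounded, $J^m$ is continuous.
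\item Whatever the growth of $f$, $V^m(x)$ is the infimum of $J^m(x,u)$ over the step controls $u$ that have energy less than $R$ and are constant on the cells of some uniform partition of $[0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For every $\eta>0$ we have $|f|\le\eta w+C'_\eta$ for some constant $C'_\eta$. So the integral of $\sup_{x,\nu}|f|$ over $[s,t]\times U$, against any control, is at most $\eta S+C'_\eta(t-s)$. This gives the common modulus.

By Lemma \ref{stab} it suffices to prove the other claims for fixed $x$. Let $\mu^i\to\mu$ and $\gamma=\gamma^m_{x,\mu}$. The functions
\[
r_i(t):=\int_{[0,t]\times U}f(\gamma(s),u,m(s))\,(\mu^i-\mu)(ds,du)
\]
are equicontinuous, and tend to $0$ pointwise by Proposition \ref{young}(2). Gronwall's inequality gives $\|\gamma^m_{x,\mu^i}-\gamma\|_\infty\le e^{CS}\|r_i\|_\infty\to0$. By (H2), it follows that $J^m(x,\mu^i)-\int L(\gamma,u,m)\,d\mu^i\to0$. Now apply Proposition \ref{young}(2) to $L$, and also to $-L$ when $U$ is bounded.

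(2) Given $\mu\in\A$ and $k\in\N$, define $\mu^k_t$ by keeping $(1-1/k)\mu_t|_{\{|u|\le k\}}$ and moving the remaining mass to $0$. The energy of $\mu^k$ is less than $R$. By dominated convergence,
\[
\int\big(w+\sup_{x,\nu}|f|\big)\,d|\mu^k-\mu|\to0,
\]
so $J^m(x,\mu^k)\to J^m(x,\mu)$ by Gronwall's inequality. Next approximate $\mu^k$ by Proposition \ref{young}(3), with the compact control set $U_k:=U\cap\{|u|\le k\}$. The energies converge because $U_k$ is compact, and the costs converge by (1).
\end{proof}

The next lemma shows that $f$ has at most critical growth, apart from directions in which motion is free. We write $[\xi]$ for the class of $\xi\in\R^d$ in $\T^d$.

\begin{lemma}\label{free}
There are a linear subspace $W\subset\R^d$ and a decomposition
\[
f(x,u,\nu)=f_*(u)+g(x,u,\nu),\qquad f_*(u)\in W,\qquad|g(x,u,\nu)|\le c\,w(u),
\]
with $f_*$ continuous, such that the subgroup $G:=[W]$ of $\T^d$ has the following property. For every $a\in G$ and $\eta>0$ there are $\tau\ge0$ and a step function $v:[0,\tau)\to U$ with
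\begin{equation}\label{burst}
\int_0^\tau w(v(t))\,dt\le\eta,\qquad\Big|\Big[\int_0^\tau f_*(v(t))\,dt\Big]-a\Big|\le\eta .
\end{equation}
\end{lemma}

\begin{proof}
Let $f_0(u):=f(0,u,\delta_0)$. By (H2) and \eqref{eta}, $|f-f_0|\le cw$. Define
\[
Z:=\Big\{k\in\Z^d\ \Big|\ \sup_{u\in U}\frac{|\langle k,f_0(u)\rangle|}{w(u)}<\infty\Big\},\qquad W:=Z^\perp,
\]
and let $f_*$ be the orthogonal projection of $f_0$ on $W$. The space $W^\perp$ has a basis contained in $Z$, so $|f_0-f_*|\le cw$. Thus $g:=f-f_*$ satisfies $|g|\le cw$.

Let $H$ be the set of $a\in\T^d$ for which \eqref{burst} can be achieved for every $\eta>0$. It is closed and contains $0$. It is stable under addition, by concatenation of controls. If $a\in H$, compactness gives integers $n_i\ge1$ with $n_ia\to0$, and then $-a=\lim(n_i-1)a\in H$. So $H$ is a closed subgroup.

Let $k\in\Z^d\setminus Z$. Since $|f_0-f_*|\le cw$, there are $u_i\in U$ with $|\langle k,f_*(u_i)\rangle|/w(u_i)\to\infty$. Use the constant control $u_i$ for the time
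\[
\tau_i:=\frac1{2|\langle k,f_*(u_i)\rangle|}.
\]
Then $\tau_iw(u_i)\to0$. Hence any limit point $a$ of $[\tau_if_*(u_i)]$ belongs to $H$, and $e^{2\pi\mathrm i\langle k,a\rangle}=-1$.

Consequently, every character of $\T^d$ that is trivial on $H$ comes from some $k\in Z$, and is therefore trivial on $G$. A closed subgroup is the intersection of the kernels of the characters that are trivial on it \cite[Section 2.1]{Ru}. We conclude that $G\subset H$.
\end{proof}

We may now treat the position along $G$ as a second control. An \emph{extended control} is a pair of step functions $u:[0,T)\to U$ and $a:[0,T)\to G$ with $\int|u|^qdt<R$. Given $x$ and $m$, let $y$ solve
\begin{equation}\label{ext}
\dot y=g(y+a,u,m),\qquad y(0)=x,
\end{equation}
and set
\[
\gamma^m_{x,(u,a)}:=y+a,\qquad J^m(x,(u,a)):=\int_0^TL(y+a,u,m)\,dt .
\]
Note that $g$ satisfies the inequality in (H2).

\begin{lemma}\label{realize}
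For every extended control $(u,a)$ and every $\eta>0$ there is a step control $v\in\A$ such that, for all $x$ and all flows $m$,
\[
\int_0^T\big|\gamma^m_{x,v}-\gamma^m_{x,(u,a)}\big|\,dt+\big|J^m(x,v)-J^m(x,(u,a))\big|\le\eta .
\]
\end{lemma}

\begin{proof}
Let $0<\delta<R-\int|u|^qdt$. Split $[0,T)$ into finitely many intervals on which $u$ and $a$ are constant, so short that the integral of $|f_*(u)|$ over each is at most $\delta$. We define $v$ on these intervals successively, writing $z(t):=[\int_0^tf_*(v)\,ds]\in G$.

At the left endpoint $s$ of an interval we have $a(s)-z(s)\in G$. Apply a control from Lemma \ref{free} that brings $z$ within $\delta$ of $a(s)$, and set $v=u$ on the rest of the interval. Since $w\ge1$ and $u$ is bounded, the inserted controls can be chosen to fit in their intervals and to occupy a set $B$ with
\[
\int_B\big(w(v)+w(u)\big)\,dt\le\delta .
\]
Then $v\in\A$, and outside $B$ we have $v=u$ and $|z-a|\le2\delta$.

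The curve $\tilde y:=\gamma^m_{x,v}-z$ solves \eqref{ext} with $(v,z)$ in place of $(u,a)$. Therefore
\[
|\tilde y(t)-y(t)|\le c\delta+C\int_0^tw(u)\big(|\tilde y-y|+2\delta\big)\,ds,
\]
and $\|\tilde y-y\|_\infty\le c\delta$. The two positions thus differ by at most $c\delta$ outside $B$, and $B$ has measure at most $\delta$. By (H1) on $B$ and (H2) outside $B$, the costs differ by at most $c\delta$. It remains to take $\delta$ small.
\end{proof}

\subsection{Proof of the existence of approximate MFC equilibria}

Fix $N\in\N$, and put $h:=T/N$ and $I_k:=[kh,(k+1)h)$ for $0\le k<N$. The constants $c$ do not depend on $N$. A \emph{step flow} is a flow that is constant on each $I_k$. For a flow $m$, let $\Pi m$ be the step flow equal to $h^{-1}\int_{I_k}m(s)\,ds$ on $I_k$, and set
\[
\osc(m):=D(m,\Pi m).
\]
Since $d_1$ is jointly convex, $\Pi$ is $1$-Lipschitz for $D$. The function $\osc$ is convex, is $2$-Lipschitz for $D$, and vanishes on step flows.

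\begin{proposition}\label{phase}
For every $x_0\in\T^d$ and every step flow $\bar m$ there is a finite family $(v_j)_{j\in\Theta}$ of step controls in $\A$ with the following properties.
\begin{enumerate}[(1)]
\item $J^{\bar m}(x_0,v_j)\le V^{\bar m}(x_0)+c\sqrt h$ for every $j\in\Theta$.
\item For every $x\in\T^d$ and every flow $m$,
\[
\osc\Big(t\mapsto\frac1{|\Theta|}\sum_{j\in\Theta}\delta_{\gamma^m_{x,v_j}(t)}\Big)\le c\sqrt h .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{cont}(2), choose a step control $u$ of energy less than $R$ with $J^{\bar m}(x_0,u)\le V^{\bar m}(x_0)+\sqrt h$, constant on the cells of the uniform partition of mesh $h/\ell$ for some $\ell\in\N$. After replacing $\ell$ by a multiple, $z(t):=[\int_0^tf_*(u)\,ds]$ varies by at most $\sqrt h$ on each cell. On each cell, let $a$ be the value of $z$ at the left endpoint. The curve $\gamma^{\bar m}_{x_0,u}-z$ solves \eqref{ext} with $z$ in place of $a$, so Gronwall's inequality yields
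\begin{equation}\label{nearopt}
J^{\bar m}(x_0,(u,a))\le V^{\bar m}(x_0)+c\sqrt h .
\end{equation}

Let $e_k:=\int_{I_k}w(u)\,dt$, so that $\sum_ke_k\le S$. Call $I_k$ \emph{light} if $e_k\le\sqrt h$, and \emph{heavy} otherwise. The heavy intervals have total length at most $S\sqrt h$. For $j=(j_0,\dots,j_{N-1})\in\Theta:=\{0,\dots,\ell-1\}^N$ and $t\in I_k$, define
\[
\phi_j(t):=\begin{cases}kh+\big((t-kh+j_kh/\ell)\bmod h\big)&\text{if $I_k$ is light,}\\ t&\text{if $I_k$ is heavy.}\end{cases}
\]
The pair $(u_j,a_j):=(u,a)\circ\phi_j$ is an extended control, and $\int_{I_k}w(u_j)\,dt=e_k$. In particular, any solution of \eqref{ext} driven by it moves by at most $ce_k$ during $I_k$. We first prove (1) and (2) for these extended controls.

\emph{The cost.} Let $y$ and $y_j$ solve \eqref{ext} with initial point $x_0$, flow $\bar m$, and controls $(u,a)$ and $(u_j,a_j)$. Put $\Delta_k:=|y(kh)-y_j(kh)|$. We claim that, for $\Phi=g$ and for $\Phi=L$,
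\begin{equation}\label{onestep}
\Big|\int_{I_k}\Phi(y+a,u,\bar m)\,dt-\int_{I_k}\Phi(y_j+a_j,u_j,\bar m)\,dt\Big|\le c\,e_k\big(\Delta_k+\sqrt h\big).
\end{equation}
On a heavy interval the controls coincide. Hence $|y-y_j|\le e^{CS}\Delta_k$ there, and \eqref{onestep} follows from (H2). On a light interval, replace both $y(t)$ and $y_j(t)$ by $y(kh)$. By (H2) the error is at most $ce_k(\Delta_k+e_k)$. The two resulting integrals are equal, because $\bar m$ is constant on $I_k$ and $\phi_j$ preserves Lebesgue measure on $I_k$. This proves the claim.

With $\Phi=g$, \eqref{onestep} gives $\Delta_{k+1}+\sqrt h\le(1+ce_k)(\Delta_k+\sqrt h)$. As $\Delta_0=0$, we get $\Delta_k\le e^{cS}\sqrt h$. Summing \eqref{onestep} with $\Phi=L$ then shows that \eqref{nearopt} holds for every $(u_j,a_j)$, with a larger $c$.

\emph{The oscillation.} Now let $y_j$ solve \eqref{ext} with an arbitrary initial point $x$ and an arbitrary flow $m$. Regard $j$ as uniformly distributed on $\Theta$, and let $I_k$ be light. The point $y_j(kh)$ depends only on $j_0,\dots,j_{k-1}$. For $t\in I_k$, the point $a_j(t)$ depends only on $j_k$, and its law is the empirical measure of the values of $a$ on the $\ell$ cells of $I_k$. By independence, the law $\nu_k$ of $y_j(kh)+a_j(t)$ does not depend on $t\in I_k$.

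The law of $y_j(t)+a_j(t)$ is within $ce_k\le c\sqrt h$ of $\nu_k$ for $d_1$. Since the heavy intervals have total length at most $S\sqrt h$, the flow formed by these laws is within $c\sqrt h$ of a step flow for $D$. Its oscillation is therefore at most $c\sqrt h$.

Finally, apply Lemma \ref{realize} to each $(u_j,a_j)$ with $\eta=\sqrt h$. The resulting controls $v_j$ satisfy (1) and (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
(1) Partition $\T^d$ into finitely many Borel sets $Q_i$ of diameter at most $\sqrt h$, and pick $x_i\in Q_i$. The step flows form a compact space for $D$. Choose finitely many step flows $\bar m^l$ and a continuous partition of unity $(\chi_l)$ on this space, such that $\chi_l(\bar m)>0$ implies $D(\bar m,\bar m^l)<\sqrt h$.

Let $\kappa_{il}$ be the empirical measure of the family given by Proposition \ref{phase} for $(x_i,\bar m^l)$. Let $v^1,\dots,v^{r_0}$ be the distinct controls that occur in these families. For a flow $m$, define weights $p_{ir}(m)$, which are continuous in $m$, by
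\[
\sum_l\chi_l(\Pi m)\,\kappa_{il}=\sum_rp_{ir}(m)\,\delta_{v^r},
\]
and set
\[
P[m]:=\sum_{i,r}\big(p_{ir}(m)\,m_0|_{Q_i}\big)\otimes\delta_{v^r}.
\]
If $m_0$ has no atoms, we modify this definition. Take a Borel map $\zeta:\T^d\to[0,1)$ that sends each $m_0|_{Q_i}$ to a multiple of Lebesgue measure, and replace $p_{ir}(m)\,m_0|_{Q_i}$ by the restriction of $m_0$ to
\[
\Big\{x\in Q_i\ \Big|\ \sum_{r'<r}p_{ir'}(m)\le\zeta(x)<\sum_{r'\le r}p_{ir'}(m)\Big\}.
\]
The control is then a function of $x$. In both cases $P[m]$ has first marginal $m_0$, gives mass $m_0(Q_i)p_{ir}(m)$ to $Q_i\times\{v^r\}$, and depends continuously on $m$ in total variation.

Let $E(m)(t)$ be the law of $\gamma^m_{x,v}(t)$ under $P[m]$. The controls $v^r$ take finitely many values, so all these trajectories have speed at most some $\Lambda_N<\infty$. Hence $E$ maps the set of $\Lambda_N$-Lipschitz flows starting at $m_0$ into itself. This set is convex, and is compact for uniform convergence. By Lemma \ref{stab}, $E$ is continuous. Schauder's theorem gives a flow $m=E(m)$, so the pair $(m,P[m])$ satisfies condition (i).

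By Lemma \ref{stab}, $m$ is within $c\sqrt h$ of the flow
\[
t\mapsto\sum_{i,l}m_0(Q_i)\,\chi_l(\Pi m)\int\delta_{\gamma^m_{x_i,v}(t)}\,\kappa_{il}(dv).
\]
Proposition \ref{phase}(2) and the convexity of $\osc$ give $D(m,\Pi m)\le c\sqrt h$. Note that this bound does not involve $\Lambda_N$.

For $P[m]$-a.e.\ $(x,v)$ there are $i,l$ with $x\in Q_i$, $\chi_l(\Pi m)>0$ and $\kappa_{il}(\{v\})>0$. Then $D(m,\bar m^l)\le c\sqrt h$. By Proposition \ref{phase}(1) and Lemma \ref{stab},
\[
J^m(x,v)\le V^m(x)+c\sqrt h+2\omega(c\sqrt h).
\]
For large $N$ this is condition (ii).

(2) Let $(m^i,P^i)$ be a $1/i$-equilibrium. By Lemma \ref{cont}(1) the flows $m^i$ are equicontinuous. Along a subsequence, $m^i\to m$ uniformly and $P^i\to P$ narrowly on the compact space $\T^d\times\PP^R_U$. By Lemma \ref{stab}, $\gamma^{m^i}_{x,\mu}\to\gamma^m_{x,\mu}$ uniformly in $(x,\mu)$. The limit is continuous in $(x,\mu)$, so $(m,P)$ satisfies (i). The function $J^m-V^m$ is non-negative and lower semi-continuous, whence
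\[
\int(J^m-V^m)\,dP\le\liminf_{i\to\infty}\int(J^m-V^m)\,dP^i\le\lim_{i\to\infty}\Big(\frac1i+2\omega(D(m^i,m))\Big)=0 .
\]
This gives (ii) with $\eps=0$.
\end{proof}

\section{Existence of relaxed MFC equilibria at critical growth}\label{sec:B}

In this section we assume (H1), (H2) and (C$_b$), so that $\A=\PP^R_U$. The constants $c$ now depend only on $C,T,R,d$.

\begin{lemma}\label{shift}
Let $(m,P)$ satisfy condition (i). If $\tau:[0,T]\to[0,T]$ is Borel and $|\tau(t)-t|\le\alpha$ for all $t$, then $D(m\circ\tau,m)\le2CS\alpha$.
\end{lemma}

\begin{proof}
Let $\Lambda(t):=C\int\big(\int_{[0,t]\times U}w\,d\mu\big)\,dP$, extended by constants outside $[0,T]$. It is non-decreasing with values in $[0,CS]$, and $d_1(m(s),m(t))\le|\Lambda(t)-\Lambda(s)|$. Therefore
\[
D(m\circ\tau,m)\le\int_\R\big(\Lambda(t+\alpha)-\Lambda(t-\alpha)\big)\,dt\le2CS\alpha.\qedhere
\]
\end{proof}

\begin{proposition}\label{improve}
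There is $K>0$, depending only on $C,T,R,d$, with the following property. Assume the hypothesis of Theorem \ref{thmB}(1), and let $(m,P)$ satisfy condition (i). If $x\in\T^d$ and $\mu\in\A$ gives positive mass to $\{|u|>M\}$, there is $\mu'\in\A$ with
\[
J^m(x,\mu')<J^m(x,\mu).
\]
If $\mu$ is concentrated on $\{|u|\le k\}$, so is $\mu'$.
\end{proposition}

\begin{proof}
Consider the disjoint sets
\[
A:=\{u\in U\mid|u|>M\},\qquad B:=\{u\in U\mid|u|^q\le2R/T\}.
\]
We use the same letters for their products with $[0,T]$. By Markov's inequality, $\mu(B)\ge T/2$. Put
\[
\alpha:=\int_A(\lambda-1)\,d\mu\le S,\qquad\kappa:=\frac\alpha{\mu(B)}\le\frac{2\alpha}T,\qquad s:=\frac T{4S}.
\]
We replace a fraction $s$ of each large control $u$ by $\vartheta(u)$, applied $\lambda(u)$ times longer, and we take the extra time from $B$. That is, we define $\sigma=dt\,\sigma_t$ by
\[
\sigma_t:=\mu_t+s\Big(\vartheta\sharp(\lambda\,\mu_t|_A)-\mu_t|_A-\kappa\,\mu_t|_B\Big).
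\]
Since $s\le1$ and $s\kappa\le1/2$, the measure $\sigma_t$ is non-negative and $\sigma_t(U)\ge1/2$. The function $\tau(t):=\sigma([0,t]\times U)$ is an absolutely continuous increasing bijection of $[0,T]$, and $|\tau(t)-t|\le\alpha$.

Let $\mu'$ be the image of $\sigma$ under $(t,u)\mapsto(\tau(t),u)$. Its first marginal is Lebesgue measure. Its energy is at most that of $\mu$, because $\lambda|\vartheta(u)|^q\le|u|^q$. So $\mu'\in\A$ and $\int w\,d\sigma\le S$. The last assertion of the proposition holds because $|\vartheta(u)|\le|u|$.

Let $\gamma:=\gamma^m_{x,\mu}$ and $\xi:=\gamma^m_{x,\mu'}\circ\tau$. By the definition of $\mu'$,
\[
\xi(t)=x+\int_{[0,t]\times U}f(\xi,u,m\circ\tau)\,d\sigma,\qquad
J^m(x,\mu')=\int L(\xi,u,m\circ\tau)\,d\sigma .
\]
All the errors will be bounded by
\[
\mathcal E:=\int_A\Big(\big|f(\gamma,u,m)-\lambda f(\gamma,\vartheta(u),m)\big|+\lambda\beta(u)\Big)\,d\mu,
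\]
which is finite because the left side of \eqref{slow} is at most $3Cw(u)$. For $F=f$ or $F=L$ and a.e.\ time, write
\begin{equation}\label{split}
\begin{aligned}
\int_UF(\xi,u,m\circ\tau)\,d\sigma_t-\int_UF(\gamma,u,m)\,d\mu_t
={}&\int_U\big(F(\xi,u,m\circ\tau)-F(\gamma,u,m\circ\tau)\big)\,d\sigma_t\\
&+\int_U\big(F(\gamma,u,m\circ\tau)-F(\gamma,u,m)\big)\,d\sigma_t\\
&-s\kappa\int_BF(\gamma,u,m)\,d\mu_t\\
&-s\int_A\big(F(\gamma,u,m)-\lambda F(\gamma,\vartheta(u),m)\big)\,d\mu_t .
\end{aligned}
\end{equation}
The first term on the right is bounded by $C|\xi-\gamma|\int w\,d\sigma_t$.

For the second term, use $\sigma_t\le\mu_t|_{U\setminus A}+\mu_t|_A+\vartheta\sharp(\lambda\mu_t|_A)$ and $\beta(\vartheta(u))\le\beta(u)$. With $\beta_M:=\max\{1,M\}^b$, its $L^1(0,T)$ norm is at most
\[
C\beta_M\,D(m\circ\tau,m)+2C\sqrt d\int_A\lambda\beta\,d\mu\le c\,\mathcal E .
\]
Here we used Lemma \ref{shift} and $\beta_M\alpha\le\int_A\lambda\beta\,d\mu$. The $L^1$ norm of the third term is at most $\kappa CS\le c\alpha\le c\mathcal E$. When $F=f$, that of the fourth is at most $\mathcal E$.

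Gronwall's inequality now gives $\|\xi-\gamma\|_\infty\le c\mathcal E$. Integrate \eqref{split} with $F=L$ and use \eqref{slow}. For some $c_1>0$ depending only on $C,T,R,d$, we obtain
\[
J^m(x,\mu')-J^m(x,\mu)\le c_1\mathcal E-s\int_A\big(L(\gamma,u,m)-\lambda L(\gamma,\vartheta(u),m)\big)\,d\mu<(c_1-sK)\,\mathcal E .
\]
The last inequality is strict because $\mu(A)>0$. It suffices to take $K:=c_1/s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
Let $K$ be given by Proposition \ref{improve}, and recall that $U_k=U\cap\{|u|\le k\}$.

(1) Theorem \ref{thmA}(2), applied with the compact control set $U_M$, gives an equilibrium $(m,P)$ of the problem restricted to $U_M$. Fix $x$ and $k\ge M$. By Lemma \ref{cont}(1), $J^m(x,\cdot)$ attains its minimum on $\PP^R_{U_k}$. By Proposition \ref{improve}, every minimizer belongs to $\PP^R_{U_M}$. Letting $k\to\infty$ and using Lemma \ref{cont}(2), we see that $V^m(x)$ is the minimum of $J^m(x,\cdot)$ on $\PP^R_{U_M}$. Hence $(m,P)$ is an equilibrium of the unrestricted problem. The statement on arbitrary equilibria follows directly from Proposition \ref{improve}.

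(2) Take $\lambda=2$, $\vartheta(u)=\theta u$ and $M$ large.

(3) If $U$ is bounded, \eqref{slow} is vacuous for large $M$. Assume that $U$ is unbounded. Let $L\in\mathfrak L$ and $0<\eta<C$, and put
\[
L_1:=(1-\eta/C)L,\qquad\delta:=\frac{\eta}{2K+6},\qquad U':=\big\{u\in U\ \big|\ |u|^q\ge\max\{1,1/\delta\}\big\}.
\]
The functions
\[
\Phi_u(x,\nu):=|u|^{-q}\big(f(x,u,\nu),L_1(x,u,\nu)\big),\qquad u\in U',
\]
are uniformly bounded and uniformly Lipschitz on the compact space $\T^d\times\PP(\T^d)$. By the Ascoli--Arzel\`a theorem, there are $u_1,\dots,u_k\in U'$ such that every $\Phi_u$ is within $\delta$ of some $\Phi_{u_i}$ in the uniform norm. Let
\[
M:=1+\max\big\{(2R/T)^{1/q},|u_1|,\dots,|u_k|\big\}.
\]
For $|u|>M$, let $\vartheta(u)$ be the first $u_i$ with $\|\Phi_u-\Phi_{u_i}\|_\infty\le\delta$, and let $\lambda(u):=|u|^q/|\vartheta(u)|^q$. These maps are Borel, and $1\le\lambda(u)\le\min\{1,\delta\}|u|^q$. Since $\beta=1$, the right side of \eqref{slow} is at most $2K\delta|u|^q$.

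Define
\[
\tilde L(x,u,\nu):=L_1(x,u,\nu)+\eta|u|^q\min\big\{1,(|u|-M+1)^+\big\}.
\]
Then $\tilde L\in\mathfrak L$ and $\|\tilde L-L\|_w\le2\eta$. The added term vanishes at every $u_i$, and equals $\eta|u|^q$ for $|u|>M$. If $L'\in\mathfrak L$ and $\|L'-\tilde L\|_w<\delta$, then for $|u|>M$,
\begin{align*}
L'(x,u,\nu)-\lambda L'(x,\vartheta(u),\nu)&\ge(\eta-\delta)|u|^q-\delta\big(w(u)+\lambda w(\vartheta(u))\big)\\
&\ge(\eta-5\delta)|u|^q>2K\delta|u|^q .
\end{align*}
So the hypothesis of (1) holds on a ball of $\mathfrak L$ centred at $\tilde L$. The union of these balls, over all $L$ and $\eta$, is open and dense.
\end{proof}

\section{Non-existence of equilibria}\label{sec:C}

For $x\in\T$, we denote by $|x|\in[0,1/2]$ the distance from $x$ to $0$.

\begin{proof}[Proof of Theorem \ref{thmC}]
In (1)--(3) we show that no control starting from $0$ is optimal, whatever the flow.

(1) Take $f=0$ and $L=\log(1+u^2)-u^2$. These data are smooth, do not depend on $(x,\nu)$, and satisfy $|L|\le1+u^2$. So the hypotheses of \cite{MWX} hold with $p=1$ and $q=2$. Every control has cost at least $-R$. The control $\sqrt{R/\delta}\,\mathbf 1_{[0,\delta]}$ has cost $-R+\delta\log(1+R/\delta)$, so the infimum is $-R$. A minimizer would satisfy $\int\log(1+u^2)\,d\mu=0$. It would then be the zero control, whose cost is $0$.

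(2) Take $d=T=R=1$ and, with the convention $|u|^0=1$,
\[
f(u)=\big(|u|^q-2|u|^b\big)^+,\qquad L(x,u)=f(u)+2|x-\tfrac12| .
\]
For large $|u|$ we have $f(u)-2f(\theta u)=2(2^{1-b/q}-1)|u|^b$. Hence the first condition in \eqref{well} holds, and the quotient in the second has a positive lower limit, uniformly in $x$.

Let $\ell:=\int f\,d\mu$ be the distance travelled. If $\ell<1/2$, the cost is at least $\ell+2(1/2-\ell)>1/2$. If $\ell\ge1/2$, the cost also exceeds $1/2$, since the trajectory is continuous and starts at $0$. On the other hand, use a large constant control $k$ for the time $1/(2f(k))$, and then the control $0$. Both the energy and the cost tend to $1/2$ as $k\to\infty$. So the infimum is not attained.

(3) Take $d=C=1$ and $L_0=w(u)|x-\frac12|$. Let $L\in\mathfrak L$ satisfy $\delta:=\|L-L_0\|_w<1/8$. Given $\mu\in\A$, let $t_1>0$ be the first time at which the trajectory reaches $1/4$, or $t_1=T$ if it never does. The cost paid on $[0,t_1]$ is at least $(1/4-\delta)t_1$.

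Replace $\mu$ on $[0,t_1]$ by the control equal to $k$ on an initial interval of length $k^{-p}/2$ and on a final interval of length $3k^{-p}/4$, and equal to $0$ in between. The new trajectory rests at $1/2$ and arrives at $1/4$ at time $t_1$, so nothing changes after $t_1$. The energy used on $[0,t_1]$ is $\frac54k^{q-p}\to0$. The new control is admissible for large $k$, because either $t_1=T$ or $\mu$ spent positive energy before $t_1$. Its cost on $[0,t_1]$ is at most $\delta t_1$ plus a term that tends to $0$ as $k\to\infty$. Thus $\mu$ is not optimal.

(4) Take $d=T=R=1$ and put $\langle\nu\rangle:=\int|y|\,\nu(dy)$. Consider the two sets of data
\begin{align*}
\text{(a)}\qquad&f=\tfrac14|u|^q(1-\langle\nu\rangle),&&L=-|x|;\\
\text{(b)}\qquad&f=\tfrac14|u|^q,&&L=-|x|+\tfrac14|u|^q\langle\nu\rangle .
\end{align*}
Both satisfy (H1) and (H2). Trajectories from $0$ are non-decreasing and stay in $[0,1/4]$. Let $(m,P)$ be an $\eps$-equilibrium. The mean position $X(t):=\langle m(t)\rangle$ is absolutely continuous and non-decreasing, with $X(0)=0$. An agent can spend the whole budget before the population has moved appreciably, so $V^m(0)\le-1/4$ in both cases.

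Let $\rho(t)\,dt$ be the time marginal of $\frac14|u|^q\int\mu\,dP$, so that $\int\rho\,dt\le1/4$. In case (a), $\dot X=\rho(1-X)$, whence $X\le1-e^{-1/4}$. The mean cost is $-\int X\,dt\ge e^{-1/4}-1$, and so $\eps\ge e^{-1/4}-3/4>0$. In case (b), $\dot X=\rho$, and the mean cost is
\[
-\int_0^1X\,dt+\tfrac12X(1)^2\ge-X(1)+\tfrac12X(1)^2\ge-\tfrac14+\tfrac1{32}.
\]
So $\eps\ge1/32$.

(5) Take $d=3$ and $T=R=2$. On $\T^3$ put $s=4|x_1|$, $y=2|x_2|$ and $z=2|x_3|$. Let $\bar y,\bar z$ be the means of $y,z$ under $\nu$, and let $\psi(s)=2(1-s)^+$ and $\chi(s)=2(s-1)^+$. Define
\begin{gather*}
f=\Big(\tfrac14,\ \ \tfrac12\psi(s)\min\{1,|u|\},\ \ \tfrac12\psi(s)(\bar y-\tfrac12)^++\tfrac12\chi(s)|u|^pz(1-z)\Big),\\
L=\chi(s)\big(1-z+y(2\bar z-1)\big).
\end{gather*}
These data satisfy (H1)--(H3), except that the Lipschitz constant of $f$ in $x$ is of order $1+|u|^p$. Admissible controls satisfy $\int|u|^pd\mu<\infty$, so \eqref{state} is still uniquely solvable.

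Along a trajectory from $0$ we have $s=t$. The variable $y$ is non-decreasing on $[0,1]$ and constant afterwards. Every value $y(1)\in[0,1]$ can be reached with energy at most $1$. Moreover $z(1)=\int_0^1\psi\,(\bar y-\frac12)^+dt\le1/2$, and on $[1,2]$,
\[
\dot z=\chi(t)\,z(1-z)\int|u|^p\,\mu_t(du).
\]
Let $(m,P)$ be an $\eps$-equilibrium, and put $Y:=\bar y(1)$ and $Q:=\int_1^2\chi\,(1-\bar z)\,dt$. The cost of a trajectory is $\int_1^2\chi\,(1-z)\,dt+(1-2Q)\,y(1)$, and the mean cost is $Q+(1-2Q)Y$.

If $Y\le1/2$, then $z\equiv0$ for every control. Hence $Q=1$, the mean cost is at least $1/2$, and $V^m(0)=0$.

If $Y>1/2$, then $z(1)>0$ for every control. Using $u=k$ on $[1+\delta,1+\delta+k^{-q}]$ takes one unit of energy, and contributes at least $2\delta k^{p-q}$ to $\int\chi|u|^pdt$. Letting $k\to\infty$ and then $\delta\to0$, we make $\int_1^2\chi\,(1-z)\,dt$ arbitrarily small. Thus $V^m(0)\le\min\{0,1-2Q\}$. When $Q\le1/2$, the mean cost exceeds $V^m(0)$ by at least $Q+(1-2Q)/2=1/2$. When $Q>1/2$, it exceeds $V^m(0)$ by at least $Q+(2Q-1)(1-Y)>1/2$.

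In all cases $\eps\ge1/2$.
\end{proof}

\appendix

\section{Notations}\label{app:not}

\begin{itemize}
\item $\T^d=\R^d/\Z^d$ is regarded as an additive group. Its flat distance is written $|x-y|$, and $\|\gamma-\gamma'\|_\infty=\sup_t|\gamma(t)-\gamma'(t)|$.
\item $\PP(X)$ is the set of Borel probability measures on $X$. On $\PP(\T^d)$ we use the distance $d_1(\nu,\nu')=\sup\int\phi\,d(\nu-\nu')$, where $\phi$ ranges over the $1$-Lipschitz functions. It is jointly convex and bounded by $\sqrt d$, and it makes $\PP(\T^d)$ compact.
\item $\mu|_A$ is the restriction of a measure, $\vartheta\sharp\mu$ is its image under $\vartheta$, and $|\mu|$ is its total variation measure.
\item $r^+=\max\{r,0\}$ and $r^-=\max\{-r,0\}$. A modulus is a non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(r)\to0$ as $r\to0$.
\end{itemize}

\section{Measure theory}\label{app:meas}

The set $\PP_U^R$ carries the topology of narrow convergence. The following facts about relaxed controls are classical; see \cite{Va} and \cite[Chapter IV]{Wa}.

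\begin{proposition}\label{young}
\begin{enumerate}[(1)]
\item $\PP^R_U$ is compact and metrizable.
\item Let $\mu^i\to\mu$ in $\PP^R_U$. Let $\phi(t,u)$ be Borel in $t$ and continuous in $u$, with $\phi(t,u)\ge-\psi(u)$ for some continuous $\psi=o(|u|^q)$. Then $\liminf_i\int\phi\,d\mu^i\ge\int\phi\,d\mu$.
\item If $U$ is compact, every measure $dt\,\mu_t$ with $\mu_t\in\PP(U)$ is a narrow limit of $U$-valued step controls on uniform partitions of $[0,T]$.
\end{enumerate}
\end{proposition}

For bounded $\phi$ the integrals in (2) converge, because the first marginal is fixed. The general case follows by truncation, since $\int(\psi-k)^+d\mu^i\to0$ as $k\to\infty$, uniformly in $i$. Point (3) combines the chattering lemma with the approximation of a measurable control by step controls.

For each flow $m$, the maps $(x,\mu)\mapsto\gamma^m_{x,\mu}$ and $J^m$ are Borel on $\T^d\times\A$. To see this, multiply $f$ and $L$ by continuous cut-off functions of $u$ with compact support that increase to $1$. The corresponding maps are continuous, by the proof of Lemma \ref{cont}(1). They converge pointwise, by dominated convergence and Gronwall's inequality. The same argument applies to the data of Section \ref{sec:C}.

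\end{document}
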